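# Degeneracies in Counterfactual Learning: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted propensity scoring is used to train machine translation systems from logged user feedback. Lawrence, Gajane and Riezler showed that this objective is maximized by any policy that gives positive probability to a best-rated logged output and zero probability to all lower-rated ones. We prove their theorem from a single identity, for stochastic and deterministic logging at once. The identity also shows that all other policies score strictly less. The underlying fact about weighted means is classical.

## 1 Introduction

A deployed translation system accumulates a log of source sentences, translations and user ratings. Counterfactual learning uses this log to train a new system offline, by maximizing an estimate of its expected reward. Two standard estimates are inverse propensity scoring (Rosenbaum and Rubin, 1983) and its reweighted, or self-normalized, form (Kong, 1992; Swaminathan and Joachims, 2015). Both can be maximized by policies that translate badly. Lawrence et al. (2017b) described this informally for deterministic logs, and Lawrence et al. (2017a) stated it in two theorems. The main one, their Theorem 2, concerns the reweighted objective. Its proof splits the sums according to a partition of the log and carries out two separate comparisons of fractions. We know of no other explicit proof of that theorem.

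The idea behind a shorter argument is already in the literature. Swaminathan and Joachims (2015) observed that the reweighted estimate is a convex combination of the logged feedback values, so that it stays within their range and shifts with them under translation. Kallus and Uehara (2019) also discuss its boundedness. Liu et al. (2022, Example 1) exhibit a policy that reaches the top reward by avoiding all other logged actions. The comparison of a weighted mean with its largest term, including the case of equality, is textbook material (Hardy et al., 1952, Chapter II). The aim of this note is to obtain the full theorem of Lawrence et al. (2017a) from this idea in one step. None of the cited results is assumed in the proofs.

## 2 Counterfactual Objectives for Machine Translation

We use the setting of Lawrence et al. (2017a). A policy $\pi$ assigns to each input $x$ a probability distribution $\pi(\cdot\mid x)$ over the outputs $\mathcal Y(x)$. A log $\mathcal D=\{(x_t,y_t,\delta_t)\}_{t=1}^n$, with $n\ge 1$, records that output $y_t$ was shown for input $x_t$ and received the reward $\delta_t\in[0,1]$. The logging system chose this output with propensity $\mu_t\in(0,1]$. We write

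$$\pi_t=\pi(y_t\mid x_t),\qquad \rho_t=\frac{\pi_t}{\mu_t}.$$

Thus $\rho_t\ge 0$, and $\rho_t=0$ exactly when $\pi_t=0$.

The *inverse propensity scoring (IPS)* objective is

$$\hat V_{\mathrm{IPS}}(\pi)=\frac1n\sum_{t=1}^n\delta_t\rho_t. \tag{1}$$

Its *reweighted* form is

$$\hat V_{\mathrm{IPS+R}}(\pi)=\frac{\sum_{t=1}^n\delta_t\rho_t}{\sum_{t=1}^n\rho_t}. \tag{2}$$

The ratio (2) is defined exactly when some $\pi_t$ is positive, and it is maximized over such policies.

Deterministic logging is the case $\mu_1=\dots=\mu_n=1$. Objectives (1) and (2) are then called *deterministic propensity matching (DPM)* and *DPM+R*. Our proofs allow arbitrary $\mu_t\in(0,1]$, so they cover these two objectives as well.

## 3 Degenerate Maximizers in Counterfactual Learning

Without reweighting, a policy gains from raising the probability of any logged output with positive reward, however small. This is Theorem 1 of Lawrence et al. (2017a). We include it for completeness; the main proof does not use it.

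**Theorem 1.** *Every policy with $\pi_t=1$ whenever $\delta_t>0$ maximizes $\hat V_{\mathrm{IPS}}$ and $\hat V_{\mathrm{DPM}}$, with value $\frac1n\sum_t\delta_t/\mu_t$. All other policies fall strictly below this value.*

*Proof.* For every policy $\pi$,

$$\frac1n\sum_{t=1}^n\frac{\delta_t}{\mu_t}-\hat V_{\mathrm{IPS}}(\pi)=\frac1n\sum_{t=1}^n\frac{\delta_t(1-\pi_t)}{\mu_t}.$$

The summands on the right are nonnegative. They all vanish exactly when $\pi_t=1$ for every $t$ with $\delta_t>0$. ∎

With reweighting, a policy can instead reach the maximum by avoiding every logged output whose reward is not the highest.

**Definition 1.** Let $\delta_{\max}=\max_t\delta_t$. A policy is *degenerate* if

1. $\pi_t>0$ for some $t$ with $\delta_t=\delta_{\max}$, and
2. $\pi_t=0$ for every $t$ with $\delta_t<\delta_{\max}$.

These two conditions are the hypothesis of Theorem 2 of Lawrence et al. (2017a), whose conclusion is that the policy is a maximizer. Their additional assumption $\delta_{\max}>0$ is not needed.

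**Theorem 2.** *Every degenerate policy maximizes $\hat V_{\mathrm{IPS+R}}$ and $\hat V_{\mathrm{DPM+R}}$, with value $\delta_{\max}$. All other policies for which the objective is defined fall strictly below this value.*

*Proof.* Let $\pi$ be any policy with some $\pi_t>0$; this includes all degenerate policies. Subtracting (2) from $\delta_{\max}$ gives

$$\delta_{\max}-\hat V_{\mathrm{IPS+R}}(\pi)=\frac{\sum_{t=1}^n(\delta_{\max}-\delta_t)\,\rho_t}{\sum_{t=1}^n\rho_t}. \tag{3}$$

The denominator is positive and each summand of the numerator is nonnegative. Hence $\hat V_{\mathrm{IPS+R}}(\pi)\le\delta_{\max}$, with equality exactly when $\pi_t=0$ for every $t$ with $\delta_t<\delta_{\max}$. As some $\pi_t$ is positive, this holds exactly when $\pi$ is degenerate. ∎

The rest of this section comments on the result and is not needed for its proof.

Both comparisons in the original proof can be read off (3). The first starts from a policy that has positive probability on some logged outputs, but on none of the best-rated ones. It asserts that the objective increases strictly if a best-rated output receives positive probability while the lower-rated $\pi_t$ stay fixed. In (3), this change enlarges the denominator and leaves the positive numerator as it is. The second asserts that positive probability on a lower-rated output pushes the objective below $\delta_{\max}$. This is the strict inequality in Theorem 2.

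If a class of policies contains a degenerate policy, Theorem 2 shows that its maximizers are exactly its degenerate members. Degenerate policies exist under two mild conditions: equal input-output pairs receive equal rewards, and each logged input has an output that was never logged with it. To construct one, fix $s$ with $\delta_s=\delta_{\max}$, output $y_s$ on input $x_s$, and choose an unlogged output on every other logged input. Then $\pi_t>0$ exactly when $(x_t,y_t)=(x_s,y_s)$, and in that case $\delta_t=\delta_{\max}$.

Gibbs policies have $\pi_t>0$ for all $t$, so they are not degenerate unless all logged rewards agree. Identity (3) still describes what happens near the upper bound. Suppose that the rewards are not all equal, and put

$$\gamma=\min_{t:\,\delta_t<\delta_{\max}}(\delta_{\max}-\delta_t)>0,\qquad m(\pi)=\frac{\sum_{t:\,\delta_t<\delta_{\max}}\rho_t}{\sum_{t=1}^n\rho_t}.$$

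Each nonzero coefficient $\delta_{\max}-\delta_t$ in (3) lies in $[\gamma,1]$. Therefore

$$\gamma\, m(\pi)\le\delta_{\max}-\hat V_{\mathrm{IPS+R}}(\pi)\le m(\pi).$$

Along a sequence of policies, the objective thus tends to $\delta_{\max}$ if and only if the share of weight on lower-rated outputs tends to zero.

## 4 Numerical Illustration

Consider a deterministic log with three distinct inputs, each having at least two possible outputs, and with rewards $(1,\,9/10,\,0)$. Table 1 lists the objective values of four policies.

**Table 1:** Exact objective values on the three-entry log.

| $(\pi_1,\pi_2,\pi_3)$ | $\hat V_{\mathrm{DPM}}$ | $\hat V_{\mathrm{DPM+R}}$ |
|---|---|---|
| $(1,1,1)$ | $19/30$ | $19/30$ |
| $(1,0,1)$ | $1/3$ | $1/2$ |
| $(1,1,0)$ | $19/30$ | $19/20$ |
| $(1/100,0,0)$ | $1/300$ | $1$ |

The last policy is degenerate. It rarely produces the best translation and never the second best. Nevertheless, DPM+R ranks it above the third policy, which always produces both.

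The first two rows show why it helps to treat all entries together: setting the probability of one lower-rated output to zero can *decrease* DPM+R. The second comparison of Lawrence et al. (2017a) is written out for a single lower-rated entry with positive probability. Extending it to several such entries takes a further argument, since removing them in an arbitrary order need not improve the objective at each step. Identity (3) needs no such reduction.

## 5 Discussion

We proved the degeneracy theorem for reweighted propensity scoring from one identity and a sign check. Compared with the proof of Lawrence et al. (2017a), this removes the reindexing of the log, the splitting of sums, the two chains of inequalities, the reduction to one lower-rated entry, and the assumption $\delta_{\max}>0$.

The simplification we claim is relative to that proof. Identity (3) is the convex-combination observation of Swaminathan and Joachims (2015), arranged so that the bound, its attainment and its strictness appear together. A reader who regards their observation as an implicit proof of the theorem should regard ours as the same argument written out in full, rather than as a simpler or new method.

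We have not addressed whether gradient ascent in a given parametric model approaches the degenerate value. This depends on the features and the optimizer, neither of which enters (3).
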